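# Minimax structure estimation in functional additive regression with an unknown eigenbasis

Claude

*Autonomous unpublished manuscript*

**Summary.** A functional additive model writes a response as a sum of smooth functions of the principal component scores of a random curve. Structure estimation asks which of these functions are zero, linear or nonlinear. We find, up to constant factors, the smallest linear and nonlinear effects that can be attributed to a given component when the eigenfunctions are unknown. The result covers Gaussian curves with any spectrum satisfying a relative rank condition, and it needs no sparsity. The linear threshold is set by the nearest eigenvalue. The nonlinear threshold depends on the whole spectrum, through Shannon's distortion–rate function of the score error. One procedure attains both thresholds for all components at once, without knowing the eigenvalues or the smoothness. Under polynomial eigenvalue decay the nonlinear threshold has three regimes, linear effects become the harder ones to locate, and no effect can be located beyond an index of order $(n/\log n)^{1/2}$.

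**Keywords:** Additive models; Component selection; Distortion–rate function; Functional data analysis; Minimax testing; Principal components.

## 1. Introduction

Regression on a random curve $X$ often begins by replacing the curve with its functional principal component (FPC) scores $\xi_1,\xi_2,\dots$. Müller and Yao (2008) let each score act nonlinearly on the response, which gives the functional additive model (FAM)

$$E(Y\mid X)=b_0+\sum_{k\ge1}f_k(\xi_k).\tag{1}$$

Zhu et al. (2014) argued that components should be chosen by their effect on $Y$, since a score with small variance may matter greatly. They applied the COSSO penalty of Lin and Zhang (2006) to estimated scores. For a fixed number of candidates, they proved that the fitted regression converges at the rate $n^{-2/5}$, as if the scores were observed.

Their theorem leaves open whether the right components are selected, and their simulations suggest that score error matters more for this question. In the dense design of their Table 1, components 1, 2 and 4 are active. Tests at the 5% level on the estimated scores select the inactive components 3, 5 and 6 in 51, 32 and 14 of 100 runs.

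Later work on estimated scores includes convergence rates (Han et al., 2018; Wong et al., 2019; Jeon and Van Bever, 2022) and selection by the adaptive group lasso (Sang et al., 2020). For additive models in known coordinates, selection thresholds are given by Ingster and Stepanova (2014), Wahl (2014) and Butucea and Stepanova (2017), and Zhang et al. (2011) separate linear from nonlinear terms. Hilgert et al. (2013) give minimax tests of no overall effect in the functional linear model. The error in a single estimated eigenfunction is also well understood (Wahl, 2022; Jirak and Wahl, 2023; Yan and Yao, 2026). To our knowledge, the cost of the unknown eigenbasis for structure estimation in (1) has not been determined.

We determine this cost with matching upper and lower bounds. It has two sources. An estimated score contains traces of its neighbours, so an inactive component can appear active. A small error in the score can also average away an oscillating effect, so an active component can appear inactive. For nonlinear effects, we remove the first problem by an integration by parts identity. We reduce the second by searching over many candidate eigenfunctions. The relevant quantity is then the accuracy of the best member of a list of $e^m$ candidates, which we show is governed by a distortion–rate function.

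Section 2 gives the procedure and the main theorems. Section 3 works out two standard spectra, and Section 4 discusses scope. Details of the procedure and all proofs are in the appendices.

## 2. Structure estimation with an unknown eigenbasis

We observe $3n$ independent copies $(x_i,y_i)$ of $(X,Y)$, and write $L=\log n$. The curve $X\in L_2(\mathcal T)$ is centred. Its covariance operator $G$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenbasis $\{\phi_k\}$. Put $Z_k=\lambda_k^{-1/2}\langle X,\phi_k\rangle$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The model is

$$Y=b_0+\sum_{k\ge1}g_k(Z_k)+\epsilon,\qquad g_k(z)=a_kz+f_k\{\Phi(z)\},\qquad\int_0^1f_k=0.\tag{2}$$

This is the model of Zhu et al. (2014), with linear terms added so that it contains the functional linear model. Define the slope, the nonlinear part and its size by

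$$\beta_k=E(YZ_k),\qquad\tilde g_k(z)=g_k(z)-\beta_kz,\qquad\nu_k^2=E\{\tilde g_k(Z_k)^2\varphi(Z_k)\}.\tag{3}$$

The last quantity is the density-weighted distance used in specification testing (Zheng, 1996). Component $k$ is linear when $\nu_k=0$ and inactive when $\beta_k=\nu_k=0$.

### 2.1. Proposed methodology

Fix $k$ and put $u=\lambda_k^{-1/2}\phi_k$. For directions $v,w$, write $V=\langle X,v\rangle$ and $W=\langle X,w\rangle$, and define

$$\Lambda(v,w,t)=E\big[Y\{V-\mathrm itE(VW)\}e^{\mathrm itW}\big]-E(YV)E(e^{\mathrm itW}).\tag{4}$$

For Gaussian $X$ we shall show that

$$\Lambda(u,w,t)=E\{\tilde g_k'(Z_k)e^{\mathrm itW}\},\qquad\Lambda(v,u,t)=E(VZ_k)\,E\{\tilde g_k'(Z_k)e^{\mathrm itZ_k}\}.\tag{5}$$

Let $v$ and $w$ range over a small set containing $u$. By (5), $\inf_v\sup_{w,t}|\Lambda|$ vanishes exactly when $g_k$ is linear, whatever the other components are. We use this at low frequencies $t$.

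At high frequencies the other components contribute almost nothing to $E(Ye^{\mathrm itW})$, but $w$ must be very close to $u$. We therefore scan a list of directions and charge each one a code length $m(w)$, in the spirit of Barron and Cover (1991). Split the sample into three equal parts, and let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the second and third. Define

$$U(w,\omega)=\int_{L\le|t|\le\omega}\mathbb P_2(Ye^{\mathrm itW})\,\mathbb P_3(Ye^{-\mathrm itW})\,dt.\tag{6}$$

**Algorithm.** Let $A$ be a large constant and $s\le n$. For each $k\le s$:

*Step 1.* From the first $n$ curves, compute the estimate $\hat u$, the inverse relative gap $\hat\kappa$, the confidence set $\mathcal C$ and the list $\mathcal W$ defined in Appendix A.

*Step 2.* Declare a non-zero slope if $|\mathbb P_2(Y\langle X,\hat u\rangle)|>A\hat\kappa(L/n)^{1/2}$.

*Step 3.* Let $\hat\Lambda$ be (4) with $E$ replaced by $\mathbb P_2$. Declare nonlinearity if

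$$\inf_{v\in\mathcal C}\ \sup_{w\in\mathcal C,\ |t|\le2L}|\hat\Lambda(v,w,t)|>L^6n^{-1/2}.$$

*Step 4.* Also declare nonlinearity if $nU(w,\omega)>A[\{\omega m(w)\}^{1/2}+m(w)]$ for some $w\in\mathcal W$ and some positive integer $\omega\le n^{1/4}$.

### 2.2. Theoretical properties

Let $l\ge2$ be an integer and $\|f\|^2=\sum_{i=0}^l\int_0^1\{f^{(i)}\}^2$. For a given eigenvalue sequence $\lambda$, let $\mathcal P(\lambda)$ contain all laws (2), with any eigenbasis, that satisfy the following conditions.

(a.1) $X$ is Gaussian, $\epsilon$ is independent of $X$, and $Ee^{t\epsilon}\le e^{t^2/2}$ for all $t$.

(a.2) $b_0^2+\sum_k(a_k^2+\|f_k\|^2)\le1$.

Infinitely many components may be active. The spectrum enters through

$$\kappa_k=\frac{\lambda_k}{\min_{j\ne k}|\lambda_j-\lambda_k|},\qquad r_k=\kappa_k+\sum_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|},\qquad\sigma_{kj}=\frac{\lambda_j}{n^{1/2}|\lambda_j-\lambda_k|}.\tag{7}$$

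Here $r_k$ is the relative rank of Jirak and Wahl (2023). To first order, $\sigma_{kj}$ is the standard deviation of the coefficient of $Z_j$ in the estimate of $Z_k$. We call $k$ *resolvable* if, for a small absolute constant $c_0$,

$$r_k+\kappa_kL\le c_0(nL)^{1/2}.\tag{8}$$

For $h>0$ define

$$R_k(h)=\sum_{j\ne k}\log_+(\sigma_{kj}/h),\qquad D_k(h)=\sum_{j\ne k}\min(\sigma_{kj}^2,h^2).\tag{9}$$

For $m>0$, let $h_m$ solve $R_k(h_m)=m$ and put $\Delta_k(m)=D_k(h_m)$. This is the distortion–rate function of independent normal variables with variances $\sigma_{kj}^2$ (Cover and Thomas, 2006, Chapter 10). Finally, let

$$\rho_k^2=\inf_{\omega\ge1,\ m\ge L}\left[\omega^{-2l}+\exp\{\omega^2\Delta_k(m)\}\frac{(\omega m)^{1/2}+m}{n}\right].\tag{10}$$

In the next two theorems, $c_0$ and $A$ are suitable absolute constants. The positive constants $c$, $C$ and $n_0$ depend only on $l$, and $n\ge n_0$.

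**Theorem 1.** For every $\lambda$ and every law in $\mathcal P(\lambda)$, the following hold with probability at least $1-1/n$, simultaneously for all resolvable $k\le s$.

(i) Nonlinearity is not declared if $\nu_k=0$, and is declared if $\nu_k\ge C\rho_k$.

(ii) A non-zero slope is not declared if $\beta_k=0$, and is declared if $|\beta_k|\ge C\kappa_k(L/n)^{1/2}$.

**Theorem 2.** Fix $\lambda$ and $k$. Consider any test, possibly depending on $\lambda$ and $l$, that rejects with probability at most $1/n$ under every law in $\mathcal P(\lambda)$ with $g_k=0$. In each case below, there is a law in $\mathcal P(\lambda)$ of the stated kind under which the test rejects with probability at most $n^{-1/4}$.

(i) If $k$ is resolvable, a law with $\nu_k\ge c\rho_k$.

(ii) If $k$ is resolvable, a law with $|\beta_k|\ge c\kappa_k(L/n)^{1/2}$.

(iii) If $\kappa_k\ge C(n/L)^{1/2}$, a law in which $g_k$ is any prescribed function allowed by (a.2).

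The algorithm therefore recovers the structure of all resolvable components exactly when each non-zero effect exceeds its own threshold. No method can lower any one of these thresholds by more than a constant factor.

In (10), $\omega^{-2l}$ bounds the signal above frequency $\omega$. The ratio is the noise level in a scan over $e^m$ directions. The exponential factor, familiar from Gaussian deconvolution (Fan and Truong, 1993), is the attenuation that remains for the best of those directions.

## 3. Examples

### 3.1. Polynomially decaying eigenvalues

Suppose that, for some $\alpha>1$,

$$\lambda_j\asymp j^{-\alpha},\qquad\lambda_j-\lambda_{j+1}\asymp j^{-\alpha-1}.\tag{11}$$

Constants in this subsection may also depend on those in (11).

**Corollary 1.** Under (11), Theorem 2(iii) applies to every $k\ge C(n/L)^{1/2}$. Every $k\le c(n/L)^{1/2}$ is resolvable, with slope threshold of order $k(L/n)^{1/2}$ and

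$$\rho_k\asymp\Big(\frac{L^{1/2}}n\Big)^{2l/(4l+1)}+\Big(\frac k{n^{3/2}}\Big)^{2l/(4l+3)}+\Big(\frac kn\Big)^{l/(l+1)}.\tag{12}$$

Table 1 gives the case $l=2$ used by Zhu et al. (2014). The first nonlinear rate is the one for observed scores. Ignoring logarithms, a linear effect must be larger than a nonlinear one to be located once $k>n^{1/18}$.

**Table 1.** Minimax thresholds for $l=2$, omitting logarithmic factors.

| Index $k$ | Nonlinear effect | Linear effect |
|---|---|---|
| up to $n^{5/18}$ | $n^{-4/9}$ | $kn^{-1/2}$ |
| $n^{5/18}$ to $n^{2/5}$ | $k^{4/11}n^{-6/11}$ | $kn^{-1/2}$ |
| $n^{2/5}$ to $n^{1/2}$ | $(k/n)^{2/3}$ | $kn^{-1/2}$ |
| beyond $n^{1/2}$ | cannot be located | cannot be located |

Committing to one estimated score loses a power of $n$ beyond the first regime. Call a test a *single-score test* if it computes a direction $\hat w$ from the first $n$ curves, and otherwise uses only the pairs $(\langle x_i,\hat w\rangle,y_i)$ for $i>n$.

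**Proposition 1.** Assume (11) and $n^{5/18}L\le k\le c(n/L)^{1/2}$. A single-score test with the level required in Theorem 2 has power tending to zero at some law with

$$\nu_k\ge c\min\big[\{k/(n^{1/2}L)\}^l,\ n^{-1/4}\big].$$

### 3.2. Geometrically decaying eigenvalues

If $\lambda_j\propto b^j$ with $0<b<1$, then $\kappa_k\asymp1$, $r_k\asymp k$ and $\Delta_k\le Ck/n$. For every resolvable $k$, both thresholds have the same order as with observed scores.

The score error still affects constants. In the simulation of Zhu et al. (2014), $b=0.64$, the noise variance is one and $(\beta_1,\beta_2,\beta_4)\approx(0.85,0.46,0.75)$. A first-order expansion gives the fitted slope of an inactive component the variance

$$n^{-1}\Big\{1+\sum_{j\ne k}\beta_j^2\lambda_k^2/(\lambda_j-\lambda_k)^2\Big\}.$$

This predicts rejection rates near 44%, 25% and 8% for components 3, 5 and 6, similar to the counts quoted in Section 1. The comparison is heuristic and is not used below.

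## 4. Discussion

The unknown eigenbasis is negligible in the theorem of Zhu et al. (2014). For structure estimation among high-order components it can determine the rate, and Theorems 1 and 2 quantify its effect one component at a time.

Theorem 1 assumes fully observed Gaussian curves. The lower bounds also apply to noisy or partial observations of the curves, but need not be sharp there. Our results do not cover indices that satisfy neither (8) nor the condition of Theorem 2(iii). Under (11), this gap is only a constant factor in $k$.

The algorithm is designed to attain the statistical limit. Its thresholds are not tuned for small samples, and the search is not polynomial in time. We do not know whether a fast algorithm attains the second and third regimes of (12).

## Appendix A: The selection procedure

Let $\hat G=n^{-1}\sum_{i\le n}x_i\otimes x_i$ have eigenpairs $(\hat\lambda_j,\hat\phi_j)$, completed to an orthonormal basis. Put $\hat d_j=|\hat\lambda_j-\hat\lambda_k|$ for $j\ne k$ and $\hat d_k=\min_{j\ne k}\hat d_j$. If $\hat d_k=0$, make no declaration. Otherwise define

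$$\hat u=\hat\lambda_k^{-1/2}\hat\phi_k,\qquad\hat\kappa=\hat\lambda_k/\hat d_k,\qquad\|w\|_*^2=\langle w,(\hat G+\hat\lambda_kI)w\rangle.$$

The confidence set is

$$\mathcal C=\Big\{w:\sum_j\hat d_j\langle w-\hat u,\hat\phi_j\rangle^2\le(L/n)^{1/2}\Big\}.\tag{13}$$

To form the list, order $1,\dots,n$ as $j_1=k,j_2,\dots,j_n$ by increasing $\hat d_j$. For integers $1\le J,p\le n$ and $q\in\mathbb Z^J$, set

$$w=\hat u+2^{-p}\hat\lambda_k^{-1/2}\sum_{i\le J}q_i\hat\phi_{j_i},\qquad m(w)=6L+\sum_{i\le J}\{1+2\log(1+|q_i|)\}.\tag{14}$$

Each triple $(J,p,q)$ counts as a separate candidate. The list $\mathcal W$ keeps those with $\|w-\hat u\|_*\le1/10$ and $m(w)\le n^{1/2}$. Since $\sum_{q\in\mathbb Z}(1+|q|)^{-2}<e$,

$$\sum_{w\in\mathcal W}e^{-m(w)}\le n^{-4}.\tag{15}$$

## Appendix B: Technical lemmas and proofs

Fix $k$, and drop it from $Z_k$, $g_k$, $\tilde g_k$ and the quantities in (7)–(10). It is resolvable except in the proof of Theorem 2(iii). The procedure is invariant to rescaling $X$ and to the sign of $\hat\phi_k$, so we take $\lambda_k=1$, $u=\phi_k$ and $\langle u,\hat\phi_k\rangle\ge0$.

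Throughout, $n$ is large, and "with high probability" means with probability $1-O(n^{-3})$. Constants in Lemmas 2–4 are absolute and do not depend on $c_0$. We write $\|\cdot\|_2$ for Hilbert space norms and $\|\cdot\|_S$ for the Hilbert–Schmidt norm.

We use four known inequalities. Each holds with probability at least $1-e^{-z}$ for $z\ge1$.

(b.1) For independent $\eta_j\sim N(0,v_j)$, $\sum\eta_j^2\le2\sum v_j+3z\max v_j$ (Laurent and Massart, 2000).

(b.2) The sample covariance of $n$ independent centred Gaussian vectors with covariance $S$ satisfies $\|\hat S-S\|_{\rm op}\le C\{(\|S\|_{\rm op}y)^{1/2}+y\}$, where $y=(\operatorname{tr}S+z\|S\|_{\rm op})/n$ (Koltchinskii and Lounici, 2017).

(b.3) Let $\bar\xi$ be the mean of $n$ i.i.d. centred Hilbert space vectors, bounded by $B$ and with variance at most $v$ in every unit direction. Then $\|\bar\xi\|_2\le2E\|\bar\xi\|_2+C\{(vz/n)^{1/2}+Bz/n\}$ (Bousquet, 2002).

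(b.4) Let $\|\xi\|_2\le B$, and let $F(y,\xi,\cdot,\cdot)$ be bounded by $B_0$ and $B_1$-Lipschitz. Uniformly over $\|a\|_2,\|a'\|_2\le2$, the sample mean of $F(Y,\xi,\langle\xi,a\rangle,\langle\xi,a'\rangle)$ is within $C(B_1B+B_0z^{1/2})n^{-1/2}$ of its expectation. This follows from symmetrization, the vector contraction inequality of Maurer (2016) and bounded differences.

By (a.2), each $g_j$ is centred and has Lipschitz constant at most $C(|a_j|+\|f_j\|)$. Hence $Y$ is sub-Gaussian with an absolute constant, and $|g(z)|\le C(1+|z|)$.

**Lemma 1.** We have $\sum\sigma_j\le L^{1/2}$, $\sum\sigma_j^2\le2c_0^2$, and

$$cn^{-4l/(4l+1)}\le\rho^2\le C(L/n)^{l/(l+1)}.\tag{16}$$

In particular, $\rho^{-1/l}\le Cn^{2/9}$.

*Proof.* The first two bounds follow from (8) and $\sigma_j\le2\kappa n^{-1/2}$. The lower bound in (16) follows by minimizing $\omega^{-2l}+\omega^{1/2}/n$. Next, $R(h)\le L^{1/2}/h$ and $D(h)\le hL^{1/2}$, so $\Delta(m)\le L/m$. For the upper bound, take $m=L\omega^2$ and $\omega=(n/L)^{1/(2l+2)}$. □

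In Lemmas 2–4, $E$ refers to a new observation, with the first subsample fixed. Write $\gamma_w=E(WZ)$.

**Lemma 2.** Fix $m\in[L,n^{2/5}]$. With high probability the following hold.

(i) We have $\hat\kappa\asymp\kappa$, $u\in\mathcal C$ and $\sum_j\hat d_j^{-1}\langle\hat\phi_j,G\hat\phi_j\rangle\le Cr$. Every $w\in\mathcal C\cup\mathcal W$ has $E(W-Z)^2\le1/4$, and hence $1/2\le\gamma_w\le3/2$.

(ii) Some $w\in\mathcal W$ has $m(w)\le Cm$ and $E(W-Z)^2\le C\{\Delta(m)+(L/n)^{1/2}\}$.

(iii) $|E(Y\langle X,\hat u\rangle)-\gamma_{\hat u}\beta_k|\le C\kappa(L/n)^{1/2}$.

*Proof. Eigenvalues.* Put $d_j=\max(|\lambda_j-1|,1/\kappa)$ and $T=\sum d_j^{-1}\phi_j\otimes\phi_j$. This weighting is used by Wahl (2019). The covariance of $T^{1/2}X$ has trace $r$ and norm at most $2\kappa$. For small $c_0$, (b.2) and (8) give

$$-T^{-1}/20\preceq\hat G-G\preceq T^{-1}/20.$$

Let $(\mu_j,e_j)_{j\ne k}$ be the ordered eigenpairs of the compression of $\hat G$ to $u^\perp$. The sequences $\lambda_j\pm d_j/20$ are non-increasing, and $T^{-1}\preceq G+I$. With the min–max principle this gives

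$$\begin{gathered}|\hat\lambda_j-\lambda_j|\le d_j/20,\qquad|\mu_j-\lambda_j|\le d_j/20,\qquad|\hat d_j-d_j|\le d_j/10,\\0.95(G+I)\preceq\hat G+I\preceq1.05(G+I).\end{gathered}\tag{17}$$

Thus $\hat\kappa\asymp\kappa$ and $\langle w,Gw\rangle\le2\|w\|_*^2$. By (17), Ky Fan's principle and (b.1),

$$\mu_j\le2\lambda_j\ \text{ if }\lambda_j\ge\tfrac12,\qquad\sum_{\lambda_j<1/2}\mu_j\le\sum_{\lambda_j<1/2}\langle\phi_j,\hat G\phi_j\rangle\le Cr.\tag{18}$$

*Approximate eigenfunctions.* Put $\tilde\lambda=\langle u,\hat Gu\rangle$ and $\eta_j=\langle e_j,\hat Gu\rangle$. Given the projections of the curves on $u^\perp$, the $\eta_j$ are independent $N(0,\mu_j/n)$. Here and below we apply Gaussian tail bounds conditionally, and then bound the variances by (17) and (18). First,

$$\sum_{j\ne k}\eta_j^2/d_j\le C(r+\kappa L)/n\le Cc_0^2d_k.\tag{19}$$

If $|x-1|\le d_k/4$ and $j\ne k$, both $|x-\mu_j|$ and $|x-\hat\lambda_j|$ are at least $2d_j/3$. For a set $\mathcal J$ not containing $k$, let $\sum'$ run over $j\notin\mathcal J\cup\{k\}$. We have $|\tilde\lambda-1|\le d_k/20$. So (19) and the intermediate value theorem give an $x$ in this interval with $x=\tilde\lambda+\sum'\eta_j^2/(x-\mu_j)$. Direct calculation shows that

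$$v=u+{\sum}'\frac{\eta_j}{x-\mu_j}e_j\quad\text{satisfies}\quad(\hat G-xI)v=\sum_{j\in\mathcal J}\eta_je_j.\tag{20}$$

For empty $\mathcal J$, this forces $x=\hat\lambda_k$ and $\hat u=\gamma_{\hat u}v$. Since $n\tilde\lambda\sim\chi_n^2$, (19) also gives $|\hat\lambda_k-1|\le C(L/n)^{1/2}$.

Now fix $0<d\le1$. Put $h=1/(dn^{1/2})$ and $\mathcal J=\{j\ne k:d_j<d/2\}$. On $\mathcal J$ we have $1/2<\lambda_j<3/2$ and $\sigma_j>h$, so $|\mathcal J|h^2\le D(h)$. Off $\mathcal J$ we have $\sigma_j\le3h$. By (b.1) and (18),

$$\|v-u\|_*^2\le C{\sum}'(1+\mu_j)\eta_j^2/d_j^2\le C\{D(h)+Lh^2+r/n\},$$

$$d^{-2}\|(\hat G-xI)v\|_2^2\le C(|\mathcal J|+L)h^2.$$

For $j\ne k$, the weight $(1+\hat\lambda_j)\min(1,d_j^2/d^2)$ is at most $1+\hat\lambda_j$, and also at most $C(\hat\lambda_j-x)^2/d^2$. Write $u_j=\langle u,\hat\phi_j\rangle$ and split $u=(u-v)+v$. We obtain

$$\sum_{j\ne k}(1+\hat\lambda_j)\min(1,d_j^2/d^2)\,u_j^2\le C\{D(h)+Lh^2+r/n\}.\tag{21}$$

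We use (21) for only $O(L)$ deterministic values of $d$.

*Part (i).* Multiply (21) by $d$ and sum over dyadic $d\in[d_k/2,1]$. Since $\sum_d\min\{d\sigma_j^2,1/(nd)\}\le C\sigma_jn^{-1/2}$,

$$\sum_{j\ne k}d_ju_j^2\le C(r+\kappa L)/n\le Cc_0(L/n)^{1/2}.$$

Also $(1-u_k)^2\le\sum_{j\ne k}u_j^2$, so $d_k(u_k-\hat\lambda_k^{-1/2})^2\le2\sum_{j\ne k}d_ju_j^2+CL/n$. Hence $u\in\mathcal C$.

Since $\hat\lambda_j+\hat\lambda_k\le C\kappa\hat d_j$, every $w\in\mathcal C$ has $\|w-\hat u\|_*^2\le Cc_0\le1/400$. The bound on $E(W-Z)^2$ follows for both $\mathcal C$ and $\mathcal W$.

In the sum in (i), a term with $\lambda_j\ge1/2$ is at most $C\lambda_j/d_j$, by (17). The other terms total at most $C\operatorname{tr}\{G(\hat G+I)^{-1}\}\le C\operatorname{tr}\{G(G+I)^{-1}\}\le Cr$.

*Part (ii).* Put $\delta^2=\Delta(m)+(L/n)^{1/2}$ and $h=\delta m^{-1/2}$. Then $\delta^2\le3c_0^2$ and $d=1/(hn^{1/2})\le1$. At most $m/\log2$ of the $\sigma_j$ exceed $2h_m$, and $\log_+y\le y^2/2$. Therefore

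$$D(h)\le4\Delta(m)+mh^2/\log2\le6\delta^2,\qquad R(h)\le m+\Delta(m)/(2h^2)\le2m.$$

So $|\mathcal J|\le6m$, and the right side of (21) is at most $C\delta^2$.

The set $\{k\}\cup\{j:\hat d_j<d/4\}$ is an initial segment in (14) and lies in $\{k\}\cup\mathcal J$. Outside it, $d_j\ge d/5$. Choose $p$ with $h/2<2^{-p}\le h$. Form $w$ by rounding the coordinates of $u-\hat u$ in this segment towards zero on the grid of (14), and discarding the others. By (21),

$$\|w-u\|_*^2\le Cmh^2+C\delta^2\le C\delta^2.$$

Coordinate $k$ contributes $O(L)$ to $m(w)$. Any other retained coordinate contributes at most

$$1+2\log(1+3|u_j|/h)\le C+2\log(d/d_j)+u_j^2d_j^2/(d^2h^2).$$

Here $d/d_j\le2\sigma_j/h$. Summing and using (21) gives $m(w)\le Cm+2R(h)+C\delta^2/h^2\le Cm$. Both conditions for membership of $\mathcal W$ now hold.

*Part (iii).* Let $b=E(YX)=\sum\beta_j\lambda_j^{1/2}\phi_j$. By (20) with empty $\mathcal J$,

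$$\langle b,\hat u\rangle=\gamma_{\hat u}\Big\{\beta_k+\sum_{p\ge0}(1-\hat\lambda_k)^pN_p\Big\},\qquad N_p=\sum_{j\ne k}\frac{\langle b,e_j\rangle\eta_j}{(1-\mu_j)^{p+1}}.$$

By (17), $\sum\langle b,e_j\rangle^2/(1+\mu_j)\le2\sum\beta_j^2\le C$. So $N_p$ is conditionally centred normal with variance at most $C(2\kappa)^{2p+2}/n$. With high probability, every $|N_p|$ is at most $C(L+p)^{1/2}$ standard deviations. Summing with $|1-\hat\lambda_k|\le1/(20\kappa)$ proves (iii). □

The next two lemmas are conditional on the event in Lemma 2(i).

**Lemma 3.** The identities (5) hold. With high probability, $|\hat\Lambda-\Lambda|\le CL^5n^{-1/2}$ uniformly over $v,w\in\mathcal C$ and $|t|\le2L$.

*Proof.* Write $Y=g(Z)+Y'$, $V=\gamma_vZ+V^\perp$ and $W=\gamma_wZ+W^\perp$. Then $(Y',V^\perp,W^\perp)$ is independent of $Z$. Gaussian integration by parts in $Z$ gives

$$E\{Y(Z-\mathrm it\gamma_w)e^{\mathrm itW}\}=E\{g'(Z)e^{\mathrm itW}\},$$

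which proves the first identity. For the second, $\Lambda$ is linear in $V$. The part $V^\perp$ contributes nothing, because $E(YV^\perp e^{\mathrm itZ})=E(YV^\perp)E(e^{\mathrm itZ})$.

Let $\xi$ have coordinates $\langle X,\hat u\rangle$ and $(L/n)^{1/4}\hat d_j^{-1/2}\langle X,\hat\phi_j\rangle$, $j\ge1$. By Lemma 2(i), its covariance has trace at most $CL$ and norm at most $C$. Thus $\|\xi\|_2\le L$ and $|Y|\le L$, except with probability $Ce^{-cL^2}$. Multiply the integrands by the indicator of this event. With high probability no sample mean changes, and each expectation changes by $O(n^{-2})$.

Each of $V$, $W$ and $tW/(2L)$ has the form $\langle\xi,a\rangle$ with $\|a\|_2\le2$. Each of the five means in (4) involves at most two such forms. On their range, (b.4) applies with $B=L$, $B_0=CL^2$ and $B_1=CL^3$, giving errors of at most $CL^4n^{-1/2}$. The population means are bounded and $|t|\le2L$, so the claim follows. □

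**Lemma 4.** Let $M(t)=E(Ye^{\mathrm itW})$ on $L\le|t|\le\omega$. With high probability, for all $w\in\mathcal W$ and integers $\omega\le n^{1/4}$,

$$\big|U(w,\omega)-\|M\|_2^2\big|\le\tfrac12\|M\|_2^2+C[\{\omega m(w)\}^{1/2}+m(w)]/n.\tag{22}$$

Moreover, with $\Gamma(t)=E\{\tilde g(Z)e^{\mathrm itZ}\}$,

$$\big\|M(t)-e^{-t^2\operatorname{var}(W^\perp)/2}\,\Gamma(\gamma_wt)\big\|_2\le n^{-1}.\tag{23}$$

*Proof.* The terms $\beta_kZ$ and $Y'$ contribute at most $C(1+|t|)e^{-t^2/8}$ to $M(t)$. This gives (23).

Work in the real Hilbert space of functions on $L\le|t|\le\omega$ with $q(-t)=\overline{q(t)}$. For a unit vector $q$, we have $\langle Ye^{\mathrm itW},q\rangle=Yp(W)$, where $\int p^2=2\pi$ by Plancherel's theorem. Integrate first over $Z$, using $\gamma_w\ge1/2$ and the boundedness of $(1+z^2)\varphi(z)$. This gives $E\{Y^2p(W)^2\}\le C$.

Truncate $Y$ at $L$ as in Lemma 3. Put $m=m(w)$, and let $\varepsilon_2,\varepsilon_3$ be the errors in the two sample means of $Ye^{\mathrm itW}$. The summands have norm at most $CL\omega^{1/2}$. Also $E\|\varepsilon_2\|_2^2\le C\omega/n$ and $L^2\omega m\le n$. By (b.3), except with probability $Ce^{-m}$,

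$$\|\varepsilon_2\|_2\le C\Big(\frac{\omega+m}n\Big)^{1/2},\quad|\langle M,\varepsilon_2+\varepsilon_3\rangle|\le C\|M\|_2\Big(\frac mn\Big)^{1/2},\quad|\langle\varepsilon_2,\varepsilon_3\rangle|\le C\|\varepsilon_2\|_2\Big(\frac mn\Big)^{1/2}.$$

The last bound is obtained conditionally on the second subsample. Expand $U=\langle M+\varepsilon_2,M+\varepsilon_3\rangle$ and take a union bound using (15). □

**Proof of Theorem 1.** It suffices to prove the claims for one $k$ with high probability. By Bernstein's inequality, the average in Step 2 is within $C(L/n)^{1/2}$ of its expectation. Lemma 2(i) and (iii) then give part (ii) when $A$ is large.

Suppose that $\nu_k=0$. Taking $v=u$ in Lemma 3 shows that Step 3 makes no declaration. Since $\Gamma=0$, Lemma 4 shows the same for Step 4.

Conversely, suppose that neither step declares nonlinearity. We bound $2\pi\nu_k^2=\int|\Gamma|^2$ on three frequency ranges.

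Put $\Gamma_1(t)=E\{\tilde g'(Z)e^{\mathrm itZ}\}$. Taking $w=u$ in Step 3 and using (5) gives $|\Gamma_1(t)|\le4L^6n^{-1/2}$ for $|t|\le2L$. Integration by parts gives $\Gamma'+t\Gamma=\mathrm i\Gamma_1$ with $\Gamma(0)=0$, so

$$\Gamma(t)=\mathrm i\int_0^te^{(y^2-t^2)/2}\Gamma_1(y)\,dy.$$

By (16), $\int_{|t|\le2L}|\Gamma|^2\le CL^{15}/n\le\rho^2$.

Next choose $(\omega,m)$ at which the expression in (10) is at most $2\rho^2$. Then $\omega\ge\rho^{-1/l}/2$ and $m\le2n\rho^2\le n^{2/5}$. Take $w$ from Lemma 2(ii), and put $\omega'=\lfloor c\rho^{-1/l}\rfloor$ with $c$ small. Since $\omega'\le Cn^{2/9}$, we have $\omega'^2\operatorname{var}(W^\perp)\le\omega^2\Delta(m)+1$. Step 4 at $(w,\omega')$ and Lemma 4 give

$$\int_{2L\le|t|\le\omega'/2}|\Gamma|^2\le Ce^{\omega^2\Delta(m)}\{(\omega m)^{1/2}+m\}/n\le C\rho^2.$$

Finally, the $l$th derivative of $f_k(\Phi)\varphi$ is a sum of terms $f_k^{(i)}(\Phi)\varphi^{i+1}$, $i\le l$, multiplied by polynomials. Hence $\|(\tilde g\varphi)^{(l)}\|_2\le C$, and $\int_{|t|>\omega'/2}|\Gamma|^2\le C\omega'^{-2l}\le C\rho^2$. Together these bounds give $\nu_k\le C\rho$. □

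For the lower bounds, write $\mathcal M(Q_1,Q_0)=\int(dQ_1/dQ_0)^2dQ_0$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$Q_1(\mathcal A)\le\{\mathcal M(Q_1,Q_0)\,Q_0(\mathcal A)\}^{1/2}.\tag{24}$$

Suppose that $G'$ and $G$ differ only on a common finite-dimensional invariant subspace, where both have spectrum in $[0.9,1.1]$. For one curve, $\mathcal M=\det(I-H^2)^{-1/2}$, where $H=G^{-1/2}(G'-G)G^{-1/2}$. For $3n$ curves, therefore,

$$\mathcal M\le\exp(4n\|G'-G\|_S^2).\tag{25}$$

We now construct a random eigenbasis. Let $\omega$ be an integer with $\omega\to\infty$ and $\omega\le Cn^{2/9}$, and put $h_0=\omega^{-2}L^{-1/2}$. By Lemma 1, the number $J$ of indices with $\sigma_j>h_0$ is at most $L\omega^2$, and the remaining $\sigma_j^2$ sum to at most $\omega^{-2}$. Since $n^{1/2}h_0\to\infty$, these $J$ eigenvalues lie in $[0.9,1.1]$. Relabel them so that $\sigma_1\ge\cdots\ge\sigma_J$, and relabel $k$ as $0$.

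Let the $\theta_j$ be independent and uniform on $[-\sigma_j/30,\sigma_j/30]$. Let $O_j$ rotate the plane of $\phi_0,\phi_j$ through $\theta_j$. Put

$$O=O_J\cdots O_1,\qquad G_\theta=OGO^\top,\qquad w=O\phi_0.$$

Then $G_\theta$ has spectrum $\lambda$, and the score under test is $W=\langle X,w\rangle$. Let $P_\theta$ be the law of the $3n$ curves.

**Lemma 5.** We have $\mathcal M(P_\theta,P_0)\le e^{L\omega^2}$. There is an absolute constant $c_1>0$ such that, for any possibly randomized function $\hat w$ of the curves and any integer $m\ge1$,

$$P\big[\|w-\hat w\|_2^2<c_1\{\Delta(m)-\omega^{-2}\}\big]\le Ce^{-m/40}.\tag{26}$$

*Proof.* For $N\le J$, let $\theta^{(N)}$ be $\theta$ with its first $N$ angles set to zero, and put $\tilde O=O_N\cdots O_1$. Since $O_i$ fixes $\phi_j$ for $j\notin\{0,i\}$, we have $\|\tilde O\phi_j-\phi_j\|_2\le|\theta_j|$ for $1\le j\le N$. Also $(G-I)\phi_0=0$. Hence

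$$\|G_\theta-G_{\theta^{(N)}}\|_S^2\le4\|(\tilde O-I)(G-I)\|_S^2\le4\sum_{j\le N}(\lambda_j-1)^2\theta_j^2.$$

By (25), $\mathcal M(P_\theta,P_{\theta^{(N)}})\le e^{N/45}$. Taking $N=J$ proves the first claim.

The coordinates of $w$ are $w_j=\sin\theta_j\prod_{i<j}\cos\theta_i$. Given the earlier angles, $w_j$ has density at most $30/\sigma_j$. Comparison with a centred uniform density gives, for an absolute $c'>0$, all $y$ and all $t>0$,

$$E\{e^{-t(w_j-y)^2}\mid\theta_1,\dots,\theta_{j-1}\}\le(1+c't\sigma_j^2)^{-1/2}.$$

Take $B\subset\{1,\dots,N\}$ and $h>0$, and put $H=\sum_B\log(1+\sigma_j^2/h^2)$. Consider the event

$$\sum_B(w_j-\hat w_j)^2\le(c'/8)\sum_B\min(\sigma_j^2,h^2).\tag{27}$$

If the curves are drawn from $P_{\theta^{(N)}}$, then $\hat w$ is independent of the first $N$ angles. Markov's inequality with $t=1/(c'h^2)$, together with $\min(y,1)\le2\log(1+y)$, then bounds the probability of (27) by $e^{-H/4}$. By (24), its actual probability is at most $\exp(N/90-H/8)$.

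If $h_m<h_0$, then $\Delta(m)\le\omega^{-2}$ and (26) is trivial. Otherwise we use (27) in two ways.

First take $N=\min(m,J)$, $B=\{1,\dots,N\}$ and $h=h_m$. If $B$ contains every $j$ with $\sigma_j>h_m$, then $H\ge2m$. If it does not, then $H\ge m\log2$. In both cases the probability is at most $e^{-m/40}$.

Second, for each $N=m,2m,4m,\dots$ not exceeding $J$, take $B=\{j:N/2<j\le N\}$ and $h=\sigma_N$. Then $H\ge N/3$, so the probability is at most $e^{-N/40}$. These blocks are disjoint, and $\sum_NN\sigma_N^2\ge\sum_{m<j\le J}\sigma_j^2$.

Outside all these events, $\|w-\hat w\|_2^2\ge c_1\sum_{j\le J}\min(\sigma_j^2,h_m^2)\ge c_1\{\Delta(m)-\omega^{-2}\}$. □

The alternatives use random signs, as in Ingster and Suslina (2003). Let $\psi$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates, and its Fourier transform vanishes on $[-1,1]$. For $e\in\mathbb R^\omega$ and $a>0$, put

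$$p_e(z)=\sum_{i=1}^\omega e_i\psi(\omega z-i),\qquad g_e(z)=a\exp(-lz^2/2)\,p_e(z).$$

**Lemma 6.** (i) If $e\in\{-1,1\}^\omega$ and $a\omega^l\le c$, the regression $g_e(Z)$ satisfies (a.2) and has $\nu_k\ge ca$.

(ii) Let $(W,W')$ be centred Gaussian with variances at most 2. Suppose that, for all $t,t'$,

$$\operatorname{var}(tW+t'W')\ge\tfrac12\{(|t|-|t'|)^2+|tt'|\delta^2\}.$$

Then, for some $c_2>0$ depending only on $l$ and all $e,e'\in\mathbb R^\omega$,

$$|E\{g_e(W)g_{e'}(W')\}|\le Ca^2\exp(-c_2\omega^2\delta^2)\,\|e\|_2\|e'\|_2/\omega.\tag{28}$$

*Proof.* We have $\|p_e\|_2^2=\|e\|_2^2/\omega$, and the Fourier transform of $p_e$ vanishes on $[-\omega,\omega]$.

For (i), $\|p_e^{(i)}\|_\infty\le C\omega^i$. For $i\le l$, the $i$th derivative of $g_e\circ\Phi^{-1}$ at $\Phi(z)$ is $\{\varphi(z)^{-1}d/dz\}^ig_e(z)$, which is bounded by $Ca\omega^l(1+|z|)^l$. Thus $\|g_e\circ\Phi^{-1}\|\le Ca\omega^l$, and the mean can be placed in $b_0$. Rapid decay of $\psi$ gives $\int_{-1}^2p_e^2\ge1/2$, so $\|g_e\varphi\|_2\ge ca$. By Parseval's identity, the mean and slope of $g_e$ are $o(a)$.

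For (ii), let $S$ be the covariance matrix of $(W,W')$ and $\mathbf t=(t,t')^\top$. Then

$$E\exp\{-l(W^2+W'^2)/2+\mathrm i(tW+t'W')\}=\frac{\exp\{-\mathbf t^\top S(I+lS)^{-1}\mathbf t/2\}}{\det(I+lS)^{1/2}}.$$

For $|t|,|t'|\ge\omega$, this is at most $\exp\{-c_2\omega^2\delta^2-c_2(|t|-|t'|)^2\}$. Fourier inversion and Schur's test give (28). □

**Proof of Theorem 2.** Take $\epsilon\sim N(0,1)$. By (24), it suffices to find mixtures $Q_0$ of null laws and $Q_1$ of alternatives with $\mathcal M(Q_1,Q_0)\le n^{1/2}$.

*Part (i).* Choose $K\ge2$ with $c_1c_2K^2\ge4$. Put $\omega=\lceil K\rho^{-1/l}\rceil$ and $a=c_3\rho$, where $c_3$ is small. Draw $\theta$ as above and the curves from $P_\theta$. Under $Q_0$, let $Y=\epsilon$. Under $Q_1$, let $Y=g_e(W)+\epsilon$ with independent uniform signs $e$. By Lemma 6(i), these alternatives lie in $\mathcal P(\lambda)$ and have $\nu_k\ge c\rho$.

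Let $\theta,\theta'$ be independent posterior draws given the curves, with directions $w,w'$. Let $e,e'$ be independent sign vectors. Integrating out the responses gives

$$\mathcal M(Q_1,Q_0)=E\exp(\Xi),\qquad\Xi=\sum_{i\le3n}g_e(\langle x_i,w\rangle)\,g_{e'}(\langle x_i,w'\rangle).$$

Write $\Xi=e^\top Be'+F$. Here the first term is the expectation of $\Xi$ under $P_0$ with $w,w',e,e'$ fixed, so the matrix $B$ depends only on $w,w'$. Since $|\Xi|\le Cna^2$,

$$\mathcal M(Q_1,Q_0)\le n^{1/8}E\exp(e^\top Be')+\exp(Cna^2)\,P(F>L/8).\tag{29}$$

The unit vectors $w,w'$ have non-negative inner product, so

$$\|tw+t'w'\|_2^2\ge(|t|-|t'|)^2+|tt'|\,\|w-w'\|_2^2.$$

Lemma 6(ii) therefore gives $\|B\|_{\rm op}\le Cy/\omega$, where $y=na^2\exp(-c_2\omega^2\|w-w'\|_2^2)$. Averaging over the signs gives

$$E\exp(e^\top Be')\le E\exp\{\min(\omega\|B\|_{\rm op},\ \omega\|B\|_{\rm op}^2/2)\}\le E\exp\{C\min(y,y^2/\omega)\}.$$

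Evaluating (10) at the frequency $2\rho^{-1/l}$ shows that, for every $m\ge L$,

$$n\rho^2\exp\{-c_1c_2\omega^2\Delta(m)\}\le2\{(\omega m)^{1/2}+m\}.$$

Apply Lemma 5 with $\hat w=w'$. For each integer $m\ge L$, except with probability $Ce^{-m/40}$, we get $y\le Cc_3^2\{(\omega m)^{1/2}+m\}$. This implies $\min(y,y^2/\omega)\le Cc_3^2m$. Summing these tails shows that the first term in (29) is at most $Cn^{1/4}$ when $c_3$ is small.

For the second term, put $z=L\omega^2$. By (16), $n\rho^{2+2/l}\le CL$. Since $l\ge2$, it follows that $n\rho^2\le Cz$ and $n\rho^4z\le CL^2$. Thus, for small $c_3$, the factor $\exp(Cna^2)$ is at most $e^z$.

Consider the reference law under which $\theta,\theta'$ are independent prior draws and the curves independently follow $P_0$. Under this law, Hoeffding's inequality bounds the probability of $F>L/8$ by $\exp\{-cL^2/(na^4)\}\le e^{-11z}$, again for small $c_3$.

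The actual law has density $\ell_\theta\ell_{\theta'}/\bar\ell$ with respect to the reference law, where $\ell_\theta=dP_\theta/dP_0$ and $\bar\ell$ is its prior mean. By Lemma 5 and Markov's inequality, $P(\ell_\theta>e^{3z})\le e^{-2z}$, and the same holds for $\theta'$. Also $P(\bar\ell<e^{-3z})\le e^{-3z}$. Outside these three events the density is at most $e^{9z}$. Hence $P(F>L/8)\le4e^{-2z}$, and (29) is at most $n^{1/2}$.

*Part (ii).* Return to the original labels. If $\kappa<10$, compare $Y=\epsilon$ with $Y=aZ_k+\epsilon$, where $a=c(L/n)^{1/2}$. Then $\mathcal M=(1-2a^2)^{-3n/2}\le n^{1/2}$.

If $\kappa\ge10$, let $\lambda_j$ be the nearest eigenvalue, so that $|\lambda_j-1|=1/\kappa$. Under the null take $Y=Z_j/2+\epsilon$. For the alternative, keep the conditional law of $Y$ given $X$ and rotate $\phi_j,\phi_k$ through an angle $\vartheta$ with $\sin\vartheta=c\kappa(L/n)^{1/2}$. The new law satisfies (a.2) and has $|\beta_k|=\sin\vartheta/(2\lambda_j^{1/2})$. By (25), $\mathcal M\le\exp(8n\sin^2\vartheta/\kappa^2)\le n^{1/2}$.

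*Part (iii).* Let $g$ be the prescribed function and take $Y=g(Z_k)+\epsilon$ as the alternative. With $j$ as above, form the null by exchanging $\phi_j$ and $\phi_k$ and assigning $g$ to component $j$. The covariance changes by $2^{1/2}/\kappa$ in Hilbert–Schmidt norm. The conditional mean changes by at most $C|\langle X,\phi_k\rangle|/\kappa$.

Tilt the null law of one curve by its squared likelihood ratio. Under the tilted law, $\langle X,\phi_k\rangle$ is still centred normal with bounded variance. So the change of mean multiplies (25) by at most $\exp(Cn/\kappa^2)$. Hence $\mathcal M\le\exp(Cn/\kappa^2)\le n^{1/2}$. □

**Proof of Corollary 1.** Put $\tau=kn^{-1/2}$. Summing the gaps in (11) gives $\sigma_j\asymp\tau/|j-k|$ for $j\le2k$, and $\sigma_j\asymp n^{-1/2}(k/j)^\alpha$ for $j>2k$. Thus $\kappa\asymp k$ and $r\asymp k\log(2k)$, which proves every claim except (12).

The $i$th largest $\sigma_j$ is at most $C\tau/i$. Hence $R(h)\le C\tau/h$, $D(h)\le C\tau h$ and $\Delta(m)\le C\tau^2/m$. For $i\le k$, it is also at least $c\tau/i$. Taking $i=\lceil2m\rceil$ gives $h_m\ge c\tau/m$ and $\Delta(m)\ge c\tau^2/m$ for $1\le m\le k/4$. So $\Delta(m)\ge c\tau^2/m-Ck/n$ for all $m\ge1$.

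Restricting (10) to $\omega\le n^{1/4}$ changes it by at most $1/n$. On this range, $e^{\omega^2\Delta(m)}\ge c(1+\omega^2\tau^2/m)$, while the choice $m=L+\omega^2\tau^2$ keeps the exponential bounded. Therefore

$$\rho^2\asymp\inf_{\omega\ge1}\big[\omega^{-2l}+n^{-1}\{(\omega L)^{1/2}+L+\omega^{3/2}\tau+\omega^2\tau^2\}\big].$$

Balancing the first term against each increasing term gives (12). □

**Proof of Proposition 1.** Use the random eigenbasis with $\omega=\lceil KL/\tau\rceil\le Cn^{2/9}$, where $K$ is large. Fix a sign vector $e$ and take $a=\min(c\omega^{-l},n^{-1/4})$. Compare $Y=\epsilon$ with $Y=g_e(W)+\epsilon$.

Let $\bar w$ be the normalized projection of $\hat w$ on the rotated subspace, or any unit vector there if this projection vanishes. Apply Lemma 5 to $\pm\bar w$ with $m=\lceil L\rceil$. With probability tending to one, $1-\langle w,\bar w\rangle^2\ge c\tau^2/L$. On that subspace $G_\theta\succeq0.9I$ and $G_\theta w=w$. So the squared correlation between $W$ and $\hat W=\langle X,\hat w\rangle$ is at most $1-c\tau^2/L$.

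Condition on $\theta$ and the first $n$ curves, within this event. Let $W,W'$ be conditionally independent copies given $\hat W$. They are standard normal, with correlation between $0$ and $1-c\tau^2/L$. By (28), one pair $(\hat W,Y)$ has

$$\mathcal M=E\exp\{g_e(W)g_e(W')\}\le1+Ca^2e^{-cK^2L}+Ca^4\le1+C/n.$$

The value for $2n$ pairs is bounded, so (24) shows that the average power tends to zero. Lemma 6(i) completes the proof. □

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory 37*, 1034–1054.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. 334*, 495–500.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Statist. 11*, 2321–2357.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edn. Hoboken: Wiley.

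Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist. 21*, 1900–1925.

Han, K., Müller, H.-G. and Park, B. U. (2018). Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions. *Bernoulli 24*, 1233–1265.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist. 41*, 838–869.

Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci. 199*, 184–201.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math. 412*, 108808.

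Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist. 28*, 1302–1338.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist. 34*, 2272–2297.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Müller, H.-G. and Yao, F. (2008). Functional additive models. *J. Am. Statist. Ass. 103*, 1534–1544.

Sang, P., Wang, L. and Cao, J. (2020). Estimation of sparse functional additive models with adaptive group LASSO. *Statist. Sinica 30*, 1191–1211.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

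Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist. 58*, 1565–1589.

Wong, R. K. W., Li, Y. and Zhu, Z. (2019). Partially linear functional additive models for multivariate functional data. *J. Am. Statist. Ass. 114*, 406–418.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Am. Statist. Ass. 106*, 1099–1112.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics 75*, 263–289.

Zhu, H., Yao, F. and Zhang, H. H. (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *J. R. Statist. Soc. B 76*, 581–603.
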